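# Beating the Square-Root Law of Video Rebuffering under Critically Loaded Fractional Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A media player whose buffer runs dry must decide how much to rebuffer. A short pause invites another starvation, and a long one may be wasted. We determine the optimal tradeoff, up to factors $Z^{o(1)}$ in the file size $Z$, for a class of long-range-dependent sources. Their rates are bounded above and away from zero, their mean throughput equals the playback rate, and their fluctuations are strongly approximated by a fractional Brownian motion of index $H\in(1/2,1)$. The bitrate is constant and the buffer is unlimited. The regret of a player is a weighted sum of its expected number of starvations and its expected waiting time beyond that of a clairvoyant player.

The best fixed prefetching threshold has regret $Z^{H/2+o(1)}$, the square root of the unavoidable waiting time. For finite Markov modulated sources with positive rates and the same load, no player improves the order of the corresponding square-root law. For the fractional sources we prove that the optimal regret is $Z^{Hq_H+o(1)}$, where $\frac12\sin^2(\pi H)\le q_H<\frac12$. The number $q_H$ depends only on $H$. It is determined by the moments of the persistence probability of fractional Brownian motion given its own past. A simple rule that uses the law of the source and the history of the current session attains the optimal exponent.

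## I. Introduction

Viewers judge a streaming session largely by the moments at which the picture does not move. At a given bitrate, three metrics of Quality of Experience (QoE) describe these moments:

- **Start-up delay:** the wait before the first frame is shown.
- **Number of starvations:** how often playback is interrupted afterwards.
- **Rebuffering time:** the total length of the interruptions.

Ye, El-Azouzi, Jimenez and Xu [1] asked how much of a finite file a player should prefetch when the traffic is long-range dependent (LRD). They approximate the traffic by a Markov Modulated Fluid Model (MMFM), use one threshold for all pauses, and combine the metrics in a weighted cost. This leaves two questions open. What is the best tradeoff when the traffic really has long memory? Can a fixed threshold achieve it?

In this paper we answer both questions for *fractional sources*, whose cumulative delay is a fractional Brownian motion (fBm) up to an error of smaller order. Throughout, the rates are bounded above and away from zero, the bitrate is constant, and the buffer is unlimited. The load is critical, as it is when the bitrate is matched to the mean throughput. Some waiting is unavoidable even for a player that knows the future. We subtract it from the cost and call the remainder the regret. For fixed weights and file size $Z\to\infty$, the results are as follows.

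| Source at critical load | Unavoidable waiting | Regret of the best fixed threshold | Optimal regret |
|---|---|---|---|
| Finite MMFM | $\Theta(Z^{1/2})$ | $\Theta(Z^{1/4})$ | $\Theta(Z^{1/4})$ |
| Fractional, $\frac12<H<1$ | $Z^{H+o(1)}$ | $Z^{H/2+o(1)}$ | $Z^{Hq_H+o(1)}$, with $q_H<\frac12$ |

The last entry is the main result. For each fixed Markov source, a well-chosen threshold is optimal up to a constant. For a fractional source, every fixed threshold loses a power of the file size.

The reason is that only the last pause of a session can contain wasted time. A player should therefore rebuffer generously unless the present starvation has a fair chance of being the last. With long memory, every time scale of the past carries evidence about this event. The evidence accumulates over about $\log Z$ scales, and so it changes the exponent.

## II. Related Works

In [2], the distribution of the number of starvations under a fixed threshold is obtained from the ballot theorem, and [1] treats Markov modulated fluids by Laplace transforms. The tradeoff between initial buffering and the probability of any interruption is studied in [3] and [4]. For independent delays, [4] shows that a start-up delay of order $\sqrt Z$ is needed at critical load. In [5], the rebuffering level is adapted to recently observed delays. The use of fBm as a queueing input goes back to Norros [6]. We know of no earlier determination of the optimal rebuffering exponent for an LRD source.

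Molchan [7] found the one-sided and two-sided persistence exponents of fBm, and we use both. His estimates were refined in [8]. Exact asymptotics were recently proved in [9] for $H<1/2$ and in [10] for all $H$. These works concern unconditional probabilities, which give the two endpoint values of the function $\theta$ studied below. The control problem depends on its interior values. The closest result to our strict inequality is due to Mallein and Miłoś [11]. They show that, for a Brownian motion or an Ornstein–Uhlenbeck process above an independent wall of the same kind, the conditional exponent exceeds the averaged one. In our problem the processes are not Markov, and the wall is generated by a past that is itself conditioned to persist.

Two further ideas come from other fields. Our equation for $q_H$ and our adaptive dyadic partition are causal analogues of those used for the quantization dimension of a measure [12], [13]. The rule of Section V-C adapts the cost balancing of Levi, Pál, Roundy and Shmoys [14], who obtained a factor 3 for stochastic lot sizing.

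Section III describes the model, and Section IV analyses the traffic and defines $q_H$. Section V gives the results on QoE, and Section VI treats a source with two rates. Section VII concludes. The longer proofs are in the Appendix.

## III. System Model Description

Content is measured in seconds of playback, and the file has size $Z$. We use the download position $z\in[0,Z]$ as the clock. At position $z$, content arrives at rate $1/d(z)$, where $d_-\le d(z)\le d_+$ for constants $0<d_-\le1\le d_+<\infty$. The arrival time of position $z$, its lag, and the largest lag are
$$T(z)=\int_0^z d(y)\,dy,\qquad Y(z)=T(z)-z,\qquad M=\max_{0\le z\le Z}Y(z).$$
Let $(\mathcal G_z)$ be the filtration generated by $Y$. Let $(\mathcal F_z)$ be a larger filtration that describes the network. Both satisfy the usual conditions.

A *player* is a sequence of $\mathcal G$-stopping times $0=\tau_0\le\rho_0\le\tau_1\le\rho_1\le\dots\le Z$, finitely many of which are below $Z$. Playback is paused while the download position is in $[\tau_j,\rho_j]$. The player knows $Z$ and the law of the source. An *informed player* may use $\mathcal F$-stopping times. The waiting time accumulated at position $z$ and the buffer content are
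$$D(z)=\sum_j\big[T(z\wedge\rho_j)-T(z\wedge\tau_j)\big],\qquad b(z)=D(z)-Y(z),$$
and we require $b\ge0$. During playback $D$ is constant. During a pause $b$ grows at unit rate. The number of starvations is $N=\#\{j\ge1:\tau_j<Z\}$, so a voluntary interruption also counts as one.

Every player has $D(Z)\ge M$. A clairvoyant player would wait $M$ seconds at the start and never stop again. Thus $\Delta=D(Z)-M$ is the avoidable waiting time. If one starvation costs as much as $c$ seconds of waiting, the cost is $c\,EN+ED(Z)$. Minimizing it is the same as minimizing the *regret*
$$R=c\,EN+E\Delta .$$
Unlike [1], we charge rebuffering time as well as start-up delay. Otherwise a player could download the whole file during its first interruption.

We write $R^*$ for the infimum of $R$ over players, and $R^\circ\le R^*$ for the infimum over informed players. We take $c=Z^a$ with $a\ge0$. Multiplying $c$ by a constant changes each regret by at most a constant factor, so $a=0$ covers all fixed weights.

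A *threshold player* uses
$$\rho_j=(\tau_j+x_j)\wedge Z,\qquad \tau_{j+1}=\inf\{z\ge\rho_j:Y(z)>D(\rho_j)\}\wedge Z, \tag{1}$$
where $x_j$ is chosen at $\tau_j$. For such a player,
$$D(\tau_j)=Y(\tau_j)=\max_{[0,\tau_j]}Y\quad(j\le N),\qquad \Delta\le b(\rho_N)\le x_N. \tag{2}$$
The player of [1] has $x_j\equiv x$. Let $R^{\rm fix}$ be the infimum of its regret over $x>0$.

We consider two kinds of source.

**Markov sources.** Here $d(z)$ is a nonconstant function, with stationary mean 1, of an irreducible finite Markov chain $I(z)$. The filtration $\mathcal F$ is that of the chain. This is the MMFM of [1] with positive rates $\lambda_i$ at critical load: a chain with generator $Q$ in real time has generator $\mathrm{diag}(1/\lambda_i)Q$ in the clock $z$.

**Fractional sources.** Let $H\in(1/2,1)$ and $\sigma>0$. Let $W$ be a two-sided $\mathcal F$-Brownian motion, and consider the fBm
$$B(z)=\sigma\int_{\mathbb R}\big[(z-y)_+^{H-1/2}-(-y)_+^{H-1/2}\big]\,dW(y). \tag{3}$$
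The source is fractional of index $H$ if, for some $\gamma\in(0,1/4]$ and every $p<\infty$,
$$\big\|Y(z)-Y(y)-B(z)+B(y)\big\|_{L^p}\le C_p\,(z-y)^{H-\gamma}\qquad(y\ge0,\ z-y\ge1). \tag{4}$$
This condition includes critical load. Examples are given in Section VI.

Below, $C$ and $k$ are positive constants that may change from line to line. They may depend on the source and on fixed parameters, but not on $Z$ or on the length $n$ introduced next.

## IV. Analysis of the Traffic Model

### A. The Past and the Future on a Logarithmic Scale

For a position $t$ and a scale $r>0$, put
$$X_{t,r}(u)=\frac{B(t-re^u)-B(t)}{(re^u)^H},\qquad X^+_{t,r}(u)=\frac{B(t+re^u)-B(t)}{(re^u)^H}.$$
The joint law of these stationary processes does not depend on $(t,r)$, and we often drop the indices. Substituting $y=t\mp re^v$ in (3) gives
$$X=\sigma\psi_1*\zeta,\qquad X^+=\sigma\psi_2*\zeta+U,\qquad U=\sigma\psi_3*\zeta'.$$
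Here $\zeta$ and $\zeta'$ are independent white noises, built from $W$ before and after $t$, and
$$\psi_1(u)=e^{-Hu}\big[(1-e^u)_+^{H-1/2}-1\big],\qquad \psi_2(u)=e^{-Hu}\big[(1+e^u)^{H-1/2}-1\big],$$
$$\psi_3(u)=e^{-Hu}(e^u-1)_+^{H-1/2}.$$
The beta integral gives the Fourier transforms
$$\hat\psi_1(\lambda)=\frac{\Gamma(-H+i\lambda)\Gamma(H+\frac12)}{\Gamma(\frac12+i\lambda)},\qquad \hat\psi_2(\lambda)=\frac{\cos\pi H}{\cosh\pi\lambda}\,\hat\psi_1(\lambda).$$
Hence
$$X^+=\mathcal PX+U,\qquad \mathcal Pg(u)=\frac{\cos\pi H}{2\pi}\int_{\mathbb R}\frac{g(v)\,dv}{\cosh((u-v)/2)}. \tag{5}$$
This is the prediction formula of [15], [16]. The kernel of $\mathcal P$ is strictly negative.

The process $X_{t,r}$ is $\mathcal F_t$-measurable, and $U_{t,r}$ is independent of $\mathcal F_t$. If $t$ is a bounded stopping time, then $X^+_{t,r}-U_{t,r}$ is still $\mathcal F_t$-measurable. By the strong Markov property of $W$, the process $U_{t,r}$ is still independent of $\mathcal F_t$ and has the same law.

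Both $X$ and $X^+$ have spectral density $f=\sigma^2|\hat\psi_1|^2\asymp(1+|\lambda|)^{-1-2H}$. By (5), the spectral density of $U$ is $f\cdot(1-\cos^2\pi H/\cosh^2\pi\lambda)$, which is at least $f\sin^2\pi H$. The squared Cameron–Martin norm of a function $h$ is $(2\pi)^{-1}$ times the integral of $|\hat h|^2$ divided by the spectral density. Therefore, with $\ell=|\cot\pi H|$,
$$\|h\|_X\le\|h\|_U\le C\big(\|h\|_{L^2}+\|h''\|_{L^2}\big),\qquad \|\mathcal Ph\|_U\le\ell\,\|h\|_X . \tag{6}$$

Write $L(x)=\sqrt{-2\log x}$. The following estimate is standard; see [17].

**Lemma 1.** *Let $\Xi$ be a centred Gaussian process, let $h$ have Cameron–Martin norm $w$, and let $0\le\varphi\le1$ be measurable with $E\varphi(\Xi)>0$. Then $|L(E\varphi(\Xi+h))-L(E\varphi(\Xi))|\le w$.*

*Proof.* Put $S=E\varphi(\Xi)$. The Cameron–Martin formula and Hölder's inequality give
$$E\varphi(\Xi+h)\le\inf_{0<s<1}S^{1-s}e^{(1/s-1)w^2/2}=e^{-(L(S)-w)_+^2/2}. \tag{7}$$
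The reverse bound follows by shifting by $-h$. ∎

### B. The Conditional Persistence Exponent

For real $n\ge1$, $\delta\in\mathbb R$ and $q\in[0,1]$, define
$$\Pi_n(g)=P(U\le g\text{ on }[0,n]),\qquad A_n^\delta=\{X\le\delta\text{ on }[0,n]\},$$
$$p_n^\delta(X)=\Pi_n(\delta-\mathcal PX),\qquad S_n(q,\delta)=E\big[1_{A_n^\delta}\,p_n^\delta(X)^q\big].$$
The event $A_n^0$ says that the present value of $B$ is a record over the scales from $r$ to $re^n$. The variable $p_n^0(X)$ is the conditional probability, given the past, that this value is not exceeded over the same scales of the future. By Prékopa's theorem (see [18]), $\Pi_n$ is log-concave in $g$.

**Proposition 1.** *The limit*
$$\theta(q)=-\lim_{n\to\infty}\frac1n\log S_n(q,0)$$
*exists for $q\in[0,1]$ and depends only on $q$ and $H$. Moreover:*

1. *$S_n(q,\delta)\asymp S_n(q,0)$ uniformly for $n\ge1$ and $|\delta|\le4/n$.*
2. *$\theta(0)=1-H$ and $\theta(1)=1$.*
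3. *$\theta$ is continuous and concave on $[0,1]$, and differentiable on $(0,1)$ with $\theta'>0$.*
4. *$\theta(q)\le1-H+H(1+2\ell^2)q$.*

If the past said nothing about the future, $\theta$ would be linear. The next result shows that it is not.

**Proposition 2.** *For every $H\in(1/2,1)$, we have $\theta(1/2)>1-H/2$.*

The proofs are in Appendices A and B. By Proposition 1, there is a unique $q_H\in(0,1)$ with
$$\theta(q_H)+Hq_H=1. \tag{8}$$
Part 4 of Proposition 1 gives $q_H\ge1/(2+2\ell^2)$, and Proposition 2 gives $q_H<1/2$. Thus
$$\tfrac12\sin^2(\pi H)\le q_H<\tfrac12. \tag{9}$$

## V. Performance Analysis of the Quality of Experience

### A. The Square-Root Law

With a fixed threshold $x$, every complete pause lasts at least $d_-x$ seconds. By (2), $N\le M/(d_-x)$ and $\Delta\le x$. Optimizing over $x$ gives, for every source,
$$R^{\rm fix}\le2\sqrt{c\,EM/d_-}. \tag{10}$$
The next two propositions, proved in Appendix D, give matching lower bounds.

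**Proposition 3.** *For a Markov source and $c=Z^a$ with $0\le a<1/2$, we have $EM\asymp Z^{1/2}$ and*
$$R^\circ\asymp R^*\asymp R^{\rm fix}\asymp(cZ^{1/2})^{1/2}.$$

**Proposition 4.** *For a fractional source of index $H$ and $c=Z^a$ with $0\le a<H$, we have $EM=Z^{H+o(1)}$ and*
$$R^{\rm fix}=(cZ^H)^{1/2}Z^{o(1)}.$$

### B. The Optimal Tradeoff

**Theorem 1.** *For a fractional source of index $H\in(1/2,1)$ and $c=Z^a$ with $0\le a<H$, both $R^*$ and $R^\circ$ equal*
$$c^{\,1-q_H}\,Z^{Hq_H+o(1)},$$
*where $q_H$ is defined by (8) and satisfies (9). In particular,*
$$R^{\rm fix}/R^*=Z^{(H-a)(1/2-q_H)+o(1)},$$
*which grows as a positive power of $Z$.*

The proof is in Appendix C. Since $R^*$ and $R^\circ$ have the same exponent, knowledge of the entire past of the network does not improve on the history of the session.

Informally, equation (8) arises as follows. Over an interval of length $r$, the lag moves by about $r^H$. Resolving that interval more finely is worth one more starvation only if the lag is near a record and $r^Hp>c$, where $p$ is the conditional probability that the record is nearly final. By Markov's inequality, the expected number of such intervals is at most about $(r^H/c)^q(Z/r)^{1-\theta(q)}$. This bound is independent of $r$ exactly when $q=q_H$.

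The theorem also describes the tradeoff under a budget of starvations.

**Corollary 1.** *For a fractional source and $0<\beta<Hq_H$, the infimum of $E\Delta$ over players with $EN\le Z^\beta$ is*
$$Z^{H-\beta(1/q_H-1)+o(1)}.$$
*Over fixed thresholds it is $Z^{H-\beta+o(1)}$.*

*Proof.* For $\beta'$ near $\beta$, take $a=H-\beta'/q_H$, so that $R^*=Z^{a+\beta'+o(1)}$. If $\beta'<\beta$, a player with regret at most $2R^*$ meets the budget and has $E\Delta\le2R^*$. If $\beta'>\beta$, every player within the budget has $c\,EN=o(R^*)$, and hence $E\Delta\ge R^*/2$. Let $\beta'\to\beta$. For fixed thresholds, use Proposition 4 and replace $q_H$ by $1/2$. ∎

### C. Optimization of the QoE

The optimal exponent can be attained without computing $\theta$. During a pause, let
$$\pi(z)=P(M\le D(z)\mid\mathcal G_z),$$
taken as an optional projection. This is the probability of no further starvation if playback resumes now. The *balanced player* stops only when its buffer runs dry, as in (1). It resumes when the download ends, or at the first $z$ with
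$$\int_{\tau_j}^z\pi\,dD=c .$$
In words, it integrates the no-starvation probability over the seconds spent in the current pause, and resumes when the integral reaches the price of a starvation. The rule is defined pause by pause, and each complete pause lasts at least $c$ seconds.

**Proposition 5.** *For every source with $d_-\le d\le d_+$, the balanced player has regret at most $2R^*+c$. It therefore attains the exponent in Theorem 1.*

*Proof.* Since $D$ is continuous and nondecreasing,
$$E\Delta=E\int1_{\{M\le D\}}\,dD=E\int\pi\,dD\le c\,(EN+1).$$
It remains to show that $c\,EN\le c\,EN'+E\Delta'$ for any other player, whose quantities we mark with primes.

Call a pause $j<N$ *covered* if $D'\ge D$ throughout it. Then
$$c\,E\#\{\text{covered pauses}\}\le E\int1_{\{D\le D'\}}\pi\,dD=E\int1_{\{M\le D\le D'\}}\,dD\le E\Delta'.$$
Now let pause $j<N$ be uncovered. The difference $D'-D$ is nonincreasing during this pause, and $D'(\tau_j)\ge Y(\tau_j)=D(\tau_j)$. So the other player plays at some point of $(\tau_j,\rho_j)$, and $D'(\rho_j)<D(\rho_j)$. But $D'(\tau_{j+1})\ge Y(\tau_{j+1})=D(\rho_j)$. The other player must therefore begin a new pause in $(\tau_j,\tau_{j+1})$. Hence at most $N'$ pauses are uncovered. ∎

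## VI. The Two-Rate Source

Let $B_0$ be the process (3) normalized by $EB_0(1)^2=1$, and put $\omega_j=B_0(j)-B_0(j-1)$.

**Proposition 6.** *Let $g:\mathbb R\to[d_-,d_+]$ be measurable, with $Eg(\omega_0)=1$ and $\sigma_0=E[\omega_0g(\omega_0)]>0$. Then $d(z)=g(\omega_{\lfloor z\rfloor})$ is a fractional source of index $H$, with $B=\sigma_0B_0$.*

*Proof.* The source is adapted. The function $\tilde g(x)=g(x)-1-\sigma_0x$ has no Hermite components of order 0 or 1. Up to terms bounded in every $L^p$, the error in (4) is a sum of $m\le z-y$ consecutive values $\tilde g(\omega_j)$. We bound this sum by the method of [19].

Let $\mathcal L$ be the Ornstein–Uhlenbeck generator, and let $p\ge2$. For functionals $F$ without chaos of order 0 or 1, Meyer's inequalities and the Gaussian Poincaré inequality [20, Sec. 1.5] give $\|\mathcal LF\|_p\asymp\|\,\|\nabla^2F\|_{\rm HS}\|_p$. Apply this first to $u=\mathcal L^{-1}\tilde g$, which shows that $u''\in L^p$. Apply it next to $F=\sum_ju(\omega_j)$, for which
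$$\|\nabla^2F\|_{\rm HS}^2=\sum_{i,j}u''(\omega_i)u''(\omega_j)(E\omega_i\omega_j)^2 .$$
Since $|E\omega_i\omega_j|\le C(1+|i-j|)^{2H-2}$, we obtain
$$\Big\|\sum_j\tilde g(\omega_j)\Big\|_p^2\le C_p\sum_{i,j}(E\omega_i\omega_j)^2\le C_p\big(m\log(2+m)+m^{4H-2}\big).$$
Both $1$ and $4H-2$ are less than $2H$, so (4) follows. ∎

Take $g(x)=1+\eta\,\mathrm{sign}(x)$ with $0<\eta<1$. The source alternates between the rates $1/(1+\eta)$ and $1/(1-\eta)$, and its covariances decay as $j^{2H-2}$. It is the LRD counterpart of the two-state source of [1]. If a Markov chain switches between these two rates at critical load, a fixed threshold is optimal up to a constant. If the sign of fractional Gaussian noise switches between them, the best fixed threshold loses the factor $Z^{H(1/2-q_H)+o(1)}$ for fixed weights.

## VII. Conclusion

For critically loaded fractional sources, we have found the exponent of the optimal tradeoff between starvations and avoidable waiting. It is strictly better than the square-root law, which is exact for fixed thresholds and for finite Markov sources. The balanced player attains it.

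The gain concerns the regret, since no player can reduce the larger term $EM$. We have an equation and bounds for $q_H$, but no closed form, and we do not estimate the factors $Z^{o(1)}$. The constants in Proposition 3 depend on the chain, so a Markov model with many time scales may still show a gain over a finite range of file sizes. Bitrate switching, finite buffers, and heavy-tailed sources with stable limits are not covered.

## Appendix

### A. Proof of Proposition 1

Barriers at level zero are invariant under scaling, so $S_n(q,0)$ does not depend on $\sigma$.

**Step 1: changing the barrier.** We claim that
$$|L(S_n(q,\delta))-L(S_n(q,\delta'))|\le C|\delta-\delta'|\sqrt n. \tag{11}$$
By (6), there is a smooth $h$ equal to $\delta-\delta'$ on $[0,n]$ such that $\|h\|_X$ and $\|h-\mathcal Ph\|_U$ are at most $w=C|\delta-\delta'|\sqrt n$.

Replace $X$ by $X+h$ in the definition of $S_n(q,\delta)$. By Lemma 1, this changes its $L$-value by at most $w$. The result is
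$$E\big[1_{A_n^{\delta'}}\,\Pi_n(\delta'-\mathcal PX+h-\mathcal Ph)^q\big]\le E\big[1_{A_n^{\delta'}}\,e^{-q(y-w)_+^2/2}\big],\qquad y=L(p_n^{\delta'}(X)),$$
where the inequality is Lemma 1 for $U$. For $0<s<1$ we have $(y-w)_+^2\ge(1-s)y^2-(1/s-1)w^2$. By Jensen's inequality, the last expectation is at most $S_n(q,\delta')^{1-s}e^{(1/s-1)w^2/2}$. Optimizing as in (7), and then exchanging $\delta$ and $\delta'$, proves (11).

**Step 2: the endpoints.** Molchan [7, Theorems 1 and 3] proved that, as $t\to\infty$,
$$P(B\le1\text{ on }[0,t])=t^{H-1+o(1)},\qquad P(B\le1\text{ on }[-t,t])=t^{-1+o(1)}.$$
By self-similarity and the Gaussian tail of $\max_{[-1,1]}B$,
$$S_n(1,1/n)\ge P(B\le1/n\text{ on }[-e^n,e^n])=e^{-n+o(n)},$$
$$S_n(1,0)\le P(B\le n\text{ on }[-e^n,e^n])+P\big(\max\nolimits_{[-1,1]}B>n\big)=e^{-n+o(n)}.$$
With (11), this gives $\theta(1)=1$. The one-sided version gives $\theta(0)=1-H$.

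By monotonicity in $q$ and $n$, it follows that $S_n(q,0)\ge e^{-Cn}$ for all $n\ge1$. Thus $L(S_n(q,0))\le C\sqrt n$, and part 1 follows from (11).

**Step 3: existence of the limit.** Fix $q\in(0,1]$ and a large $n$. Outside $[-1,1]$, the kernels $\psi_i$ are smooth, and they and their derivatives decay exponentially. Multiply them by a smooth cutoff that equals 1 on $[-\sqrt n/2,\sqrt n/2]$ and vanishes outside $[-\sqrt n,\sqrt n]$.

The resulting errors in $X$, $\mathcal PX$ and $U$ are stationary Gaussian processes. They and their derivatives have variance at most $Ce^{-k\sqrt n}$. By Gaussian concentration on unit intervals, all three errors are at most $1/n$ in absolute value on $[0,n^4]$, except with probability $e^{-n^6}$.

Let $\tilde S_m$ be $S_m(q,2/n)$ computed with the three truncated processes. Using $(x+y)^q\le x^q+y^q$, we get for $m\le n^4$
$$S_m(q,0)\le\tilde S_m+2e^{-qn^6},\qquad \tilde S_n\le S_n(q,4/n)+2e^{-qn^6}\le CS_n(q,0).$$
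On blocks separated by $2\sqrt n$, the truncated processes use disjoint parts of $\zeta$ and $\zeta'$. If we keep only the constraints on such blocks, both the inner probability and the outer expectation factorize. Hence
$$\tilde S_m\le\tilde S_n^{\lfloor m/(n+2\sqrt n)\rfloor}.$$

Put $\theta_n=-n^{-1}\log S_n(q,0)\in[0,C]$. The error $2e^{-qn^6}$ is negligible compared with $S_m(q,0)\ge e^{-Cn^4}$. We have therefore shown that
$$\theta_m\ge\theta_n-Cn^{-1/2}\qquad(n^2\le m\le n^4).$$
Any larger $m$ is brought into $[n^2,n^4]$ by repeated square roots, and the errors along this chain sum to $O(n^{-1/2})$. So the inequality holds for all $m\ge n^2$ with a larger $C$. It follows that $\liminf\theta_m\ge\limsup\theta_n$.

**Step 4: regularity.** Replace $[0,n]$ by a finite subset $J$. Call the resulting event, conditional probability and moment $A_J$, $p_J$ and $S_J(q)$.

Express $(X(u),\mathcal PX(u))_{u\in J}$ in an orthonormal basis of its Gaussian span. The coordinates form a standard Gaussian vector. Translating that vector corresponds to translating $X$ by a Cameron–Martin function of the same norm. In these coordinates $A_J$ is convex, and $F=-\log p_J$ is smooth and convex. By Lemma 1 and (6), $\sqrt{2F}$ is $\ell$-Lipschitz, so $|\nabla F|^2\le2\ell^2F$.

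Let $\nu$ have density proportional to $1_{A_J}e^{-qF}$ with respect to the standard Gaussian law. This density is log-concave, so the Brascamp–Lieb inequality [18] gives
$$\mathrm{Var}_\nu F\le E_\nu|\nabla F|^2\le2\ell^2E_\nu F.$$
For $g=-\log S_J$, this says $0\le-g''\le2\ell^2g'$. Thus $g$ is concave in $q$ and convex in the variable $v(q)=1-e^{-2\ell^2q}$. Both properties survive as $J$ increases to a dense set, and again after dividing by $n$ and letting $n\to\infty$. So $\theta$ has both.

The two properties give opposite inequalities between the one-sided derivatives of $\theta$, and between its endpoint values and endpoint limits. Hence $\theta$ is continuous on $[0,1]$ and differentiable inside. Moreover, $e^{2\ell^2q}\theta'(q)$ is nondecreasing and $\theta'(0+)\ge\theta(1)-\theta(0)=H$, so $\theta'>0$. Finally, convexity in $v$ gives
$$\theta(q)\le1-H+H\,\frac{v(q)}{v(1)}\le1-H+H(1+2\ell^2)q,$$
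because $x/(1+x)\le1-e^{-x}\le x$ for $x\ge0$. ∎

### B. Proof of Proposition 2

The Cauchy–Schwarz inequality gives $S_n(\frac12,0)^2\le S_n(0,0)S_n(1,0)$. We improve this by an exponential factor, by moving the past slightly closer to its barrier. The move has a first-order effect on the forecast, while its cost cancels to first order against that of the opposite move.

Let $n$ be a large integer, and write $A=A_n^0$ and $p=p_n^0$. Fix a smooth $h\ge0$ that is positive exactly on $(0,1)$, with $\max h=h(1/2)=1$. For $0\le i<n$, put $h_i=h(\cdot-i)$ and $u_i=i+1/2$.

Let $\xi_i$ be the variable in the Gaussian space of $X$ with $E[\xi_iX(u)]=h_i(u)$ for all $u$. Define $\xi_i'$ in the same way for $U$. The covariance matrix $\Sigma$ of $\xi$ is the Cameron–Martin Gram matrix of the $h_i$. It is invertible, and $\Sigma\le C\,\mathrm{Id}$ by (6). The same holds for $\xi'$.

The sequences $X(u_i)$, $\mathcal PX(u_i)$ and $U(u_i)$ have bounded spectral densities, so their covariance matrices are also bounded. By the chi-square tail bound, there is $C_1$ such that each of the events
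$$E_1=\Big\{\sum_i\big[\xi_i^2+X(u_i)^2+(\mathcal PX(u_i))^2\big]\le C_1n\Big\},\qquad E_2=\Big\{\sum_i\big[(\xi_i')^2+U(u_i)^2\big]\le C_1n\Big\}$$
has probability at least $1-e^{-5n}$. Put $C_2=2\sqrt{C_1}$.

**Step 1: raising a barrier gains an exponential factor.** Suppose that $\Pi_n(g)\ge e^{-4n}$, and that $|g(u_i)|\le C_2$ for all $i$ in a set $I$ with $|I|\ge n/2$. We claim that
$$\Pi_n\Big(g+s\sum_{i\in I}h_i\Big)\ge e^{ksn}\,\Pi_n(g)\qquad(0\le s\le1). \tag{12}$$

The set of paths $\mathcal E=\{U\le g\text{ on }[0,n]\}\cap E_2$ has probability at least $\Pi_n(g)/2$. Call an index $i$ *moderate* if $|\xi_i'|\le C_2$ and $|U(u_i)|\le C_2$. On $\mathcal E$, at least $n/4$ indices of $I$ are moderate.

For $J\subset I$, let $\mathcal E_J\subset\mathcal E$ be the set on which all indices of $J$ are moderate. Translate it by $s_1\sum_{i\in J}h_i$, where $s_1=2C_2+1$. The translated paths lie below $g+s_1\sum_{i\in I}h_i$, and they exceed $g$ at $u_i$ exactly when $i\in J$. So the translated sets are disjoint. By the Cameron–Martin formula, each has probability at least $e^{-C|J|}P(\mathcal E_J)$. Summing over $J$ gives
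$$\Pi_n\Big(g+s_1\sum_{i\in I}h_i\Big)\ge(1+e^{-C})^{n/4}P(\mathcal E)\ge e^{kn}\Pi_n(g).$$
Log-concavity of $\Pi_n$ now gives (12).

**Step 2: a change of variables that preserves $A$.** Define the gaps
$$G_i=\inf_{i<u<i+1}\frac{-X(u)}{h_i(u)}.$$
Then $A=\{G_i\ge0\text{ for all }i\}$, and $G_i\le|X(u_i)|$ on $A$. Adding $\sum t_ih_i$ to $X$ replaces $G_i$ by $G_i-t_i$. For $s\in(0,\infty)^n$, define on $A$
$$t_i=(1-s_i)G_i,\qquad \Psi_sX=X+\sum_it_ih_i,\qquad \mathcal J_s=\Big(\prod_is_i\Big)e^{-t\cdot\xi-t^{\top}\Sigma t/2}.$$
For every measurable $\varphi\ge0$,
$$E[1_A\,\varphi(\Psi_sX)\,\mathcal J_s]=E[1_A\,\varphi(X)]. \tag{13}$$
To see this, write $X=X^\perp+\sum\eta_ih_i$ with $\eta=\Sigma^{-1}\xi$. The vector $\eta$ is independent of $X^\perp$ and has density proportional to $e^{-\eta^\top\Sigma\eta/2}$. Given $X^\perp$, the event $A$ is either empty or an orthant in $\eta$. The map $\Psi_s$ dilates this orthant about its vertex by the factors $s_i$. Formula (13) is the corresponding change of variables.

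**Step 3: few gaps are small.** Let $g_0\in(0,1)$, and let $I$ be a set of at least $n/4$ indices. Take $s_i=1/g_0$ on $I$ and $s_i=1$ elsewhere. On the event
$$A\cap E_1\cap\{G_i<g_0\text{ for all }i\in I\}$$
we have $|t_i|\le1$ for all $i$, so $\mathcal J_s\ge g_0^{-n/4}e^{-Cn}$ with $C$ independent of $g_0$. By (13) with $\varphi=1$, this event has probability at most $g_0^{n/4}e^{Cn}P(A)$.

Fix $g_0$ small and sum over the at most $2^n$ sets $I$. Let $A'$ be the part of $A\cap E_1$ on which fewer than $n/4$ gaps are below $g_0$. For large $n$,
$$P(A\setminus A')\le e^{-5n}+e^{-n}P(A)\le2e^{-n}P(A). \tag{14}$$

**Step 4: conclusion.** Let $\epsilon>0$ be small. Write $\Psi_\pm$ and $\mathcal J_\pm$ for the objects with all $s_i=1\pm\epsilon$. On $A'$ we have
$$\mathcal J_-\mathcal J_+=(1-\epsilon^2)^ne^{-\epsilon^2G^\top\Sigma G}\ge e^{-C\epsilon^2n}.$$
Also on $A'$, the set $I=\{i:G_i\ge g_0,\ |\mathcal PX(u_i)|\le C_2\}$ has at least $n/2$ elements. The kernel of $\mathcal P$ is strictly negative, so $-\mathcal Ph_i\ge kh_i$. Therefore
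$$-\mathcal P\Psi_-X\ge-\mathcal PX+k\epsilon\sum_{i\in I}h_i.$$
By (12), $p(\Psi_-X)\ge e^{k\epsilon n}p(X)$ on $A''=A'\cap\{p(X)\ge e^{-4n}\}$. Here $k$ and $C$ do not depend on $\epsilon$. The Cauchy–Schwarz inequality and (13) give
$$E[1_{A''}\,p^{1/2}]\le e^{(C\epsilon^2-k\epsilon)n/2}\,E\big[1_A\,(p(\Psi_-X)\mathcal J_-)^{1/2}\mathcal J_+^{1/2}\big]\le e^{(C\epsilon^2-k\epsilon)n/2}\sqrt{S_n(1,0)S_n(0,0)}.$$

The set $A'\setminus A''$ contributes at most $e^{-2n}$ to $S_n(\frac12,0)$. By (14) and the Cauchy–Schwarz inequality, $A\setminus A'$ contributes at most $\sqrt{2e^{-n}S_n(0,0)S_n(1,0)}$. Finally,
$$\sqrt{S_n(0,0)S_n(1,0)}=e^{-(1-H/2)n+o(n)}.$$
Fixing a small $\epsilon<k/C$ proves the proposition. ∎

### C. Proof of Theorem 1

Write $q=q_H$ and $\theta=\theta(q)=1-Hq$. Fix a small $\varepsilon>0$ and put
$$\Lambda=Z^\varepsilon,\qquad K=\Lambda^{\gamma/2},\qquad \delta=(\log Z)^{-2}.$$
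Part 1 of Proposition 1 applies to all barriers in $[-4\delta,4\delta]$ when $1\le n\le\log Z$.

Let $\Omega$ be the event that, for all $0\le y\le z\le Z$ and $s=z-y$,
$$|Y(z)-Y(y)|\le K(s\vee1)^H, \tag{15}$$
$$|Y(z)-Y(y)-B(z)+B(y)|\le\tfrac12\delta s^H\quad\text{if }s\ge\Lambda. \tag{16}$$
Its complement is *negligible*, meaning that its probability is $O(Z^{-m})$ for every $m$. Indeed, for integer $y$ and $z$, the bounds with smaller constants follow from (4) with large $p$, Markov's inequality and a union bound. They extend to real $y$ and $z$ because $Y$ is Lipschitz and the oscillation of $B$ on a unit interval has all moments.

#### Upper bound

**Step 1: forecasts from the session history.** Consider the dyadic intervals $I=[t,t+r)$, where $t\in r\mathbb Z\cap[0,Z)$ and $r=1,2,4,\dots$ runs up to the first power of 2 that is at least $Z$. The longest interval is called the root. Put
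$$w=\min(t,Z-t),\qquad n=\log\frac{w}{\Lambda^2r},$$
and call $I$ *inner* if $n\ge1$. At most $C\Lambda^2$ intervals of each length are not inner.

For inner $I$, let $X_I$, $X_I^+$ and $U_I$ be the processes of Section IV at $(t,\Lambda r)$. As $u$ runs over $[0,n]$, the distance $s=\Lambda re^u$ runs over $[\Lambda r,w/\Lambda]$. For all $u\in\mathbb R$, the player can observe
$$\hat X_I(u)=s^{-H}\big(Y(t-s)-Y(t)\big)\,1_{\{1\le s\le t\}}.$$
By (4) for $1\le s\le t$, and by stationarity of $X_I$ for other $s$,
$$\|\hat X_I(u)-X_I(u)\|_{L^p}\le C_p\big(s^{-\gamma}+(s/t)^\gamma\big)\le C_p\Lambda^{-\gamma}\big(e^{-\gamma u}+e^{\gamma(u-n)}\big).$$
For $u\in[0,n]$, the kernel in (5) is at most $e^{-\mathrm{dist}(v,[0,n])/2}$ in absolute value. Since $\gamma\le1/4$, Minkowski's inequality gives
$$\Big\|\sup_{[0,n]}|\mathcal P\hat X_I-\mathcal PX_I|\Big\|_{L^p}\le C_p\Lambda^{-\gamma}.$$
There are $O(Z)$ intervals. At negligible cost, we may therefore add to $\Omega$ the requirement
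$$|\mathcal P\hat X_I-\mathcal PX_I|\le\delta\ \text{ on }[0,n],\quad\text{for every inner }I. \tag{17}$$

For inner $I$, put
$$Q_I=\{U_I\le2\delta-\mathcal P\hat X_I\text{ on }[0,n]\},\qquad P_I=\Pi_n(2\delta-\mathcal P\hat X_I).$$
For other $I$, let $Q_I$ be the sure event and $P_I=1$. In both cases $P_I$ is $\mathcal G_t$-measurable and equals $P(Q_I\mid\mathcal F_t)$.

**Step 2: the player.** Call $I$ *light* if $r^HP_I\le c$. All intervals of length 1 are light. At $\tau_j<Z$, the player selects the longest light interval containing $\tau_j$ and uses the threshold $x_j=2Kr^H$. This choice uses only the history of the session.

For the analysis, call $I$ *exposed* if it is not inner, or if
$$X_I\le3\delta\text{ on }[0,n]\qquad\text{and}\qquad r^Hp_n^{3\delta}(X_I)>c.$$
This event is in $\mathcal F_t$. For large $Z$, three facts hold on $\Omega$.

(a) *No interval is selected twice.* After a complete pause the buffer holds $2Kr^H$. By (15), it cannot run dry during the next $r$ units of download.

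(b) *The parent of a selected interval is exposed.* The parent $I=[t,t+r)$ is not light, and it contains $\tau_j$. Suppose that it is inner. By (2) and (15),
$$Y(t-s)-Y(t)\le Y(\tau_j)-Y(t)\le Kr^H\le\tfrac12\delta s^H\qquad(\Lambda r\le s\le t).$$
By (16), $X_I\le\delta$ on $[0,n]$. By (17), $c<r^HP_I\le r^Hp_n^{3\delta}(X_I)$.

(c) *If $I$ is selected at the last pause, then $\Delta\le2Kr^H$ and $Q_I$ occurs.* The first claim is (2). For the second, note that
$$M\le D(Z)\le Y(\tau_N)+d_+x_N\le Y(t)+CKr^H.$$
If $I$ is inner, (16) gives $X_I^+\le\delta$ on $[0,n]$. Then (5) and (17) give $Q_I$.

**Step 3: the regret.** Let $\chi_I$ indicate that $I$ is light and is either the root or the child of an exposed interval. It is $\mathcal F_t$-measurable. Off $\Omega$, we use $N\le Z$ and $\Delta\le d_+Z$. Facts (a)–(c) give
$$R\le\sum_IE\big[\chi_I\,(c+2Kr^H1_{Q_I})\big]+o(1)\le3Kc\,\big(1+2E\#\{\text{exposed intervals}\}\big)+o(1).$$
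By Markov's inequality and Proposition 1, an inner interval is exposed with probability at most
$$(r^H/c)^qS_n(q,3\delta)\le C(r^H/c)^qe^{-(\theta-\varepsilon)n}\le C\Lambda^3(r^H/c)^q(r/w)^\theta.$$
Since $\theta<1$, the sum of $(r/w)^\theta$ over the inner intervals of length $r$ is at most $C(Z/r)^{1-\theta}=C(Z/r)^{Hq}$. So each length contributes at most $C\Lambda^3(Z^H/c)^q$ exposed intervals on average. Hence
$$R^*\le CK\Lambda^3(\log Z)\;c\,(Z^H/c)^q. \tag{18}$$

#### Lower bound

**Step 1: the decisive scale.** Put $\alpha=\theta'(q)>0$, and define $n$ and $r$ by
$$e^{(H+\alpha)n}=Z^H/c,\qquad r=Ze^{-n}.$$
Then $n\to\infty$, $n\le\log Z$, and $r^He^{-\alpha n}=c$. Also $r\ge Z^{\alpha/(H+\alpha)}$. For small $\varepsilon$ and large $Z$, we thus have $r\ge\Lambda$ and $r>2Kr^H$.

Write $p=p_n^{-\delta}(X)$. For small $s>0$, the contributions to $S_n(q,-\delta)$ from the events $\{p<e^{-(\alpha+\varepsilon)n}\}$ and $\{p>e^{-(\alpha-\varepsilon)n}\}$ are at most
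$$e^{-s(\alpha+\varepsilon)n}S_n(q-s,-\delta)\qquad\text{and}\qquad e^{s(\alpha-\varepsilon)n}S_n(q+s,-\delta),$$
respectively. By differentiability at $q$, we can fix $s$ so that both are exponentially smaller than $S_n(q,-\delta)$. Hence, for large $Z$,
$$P\big(A_n^{-\delta},\ p\ge e^{-(\alpha+\varepsilon)n}\big)\ge\tfrac12S_n(q,-\delta)\,e^{q(\alpha-\varepsilon)n}\ge e^{-(\theta-q\alpha+\varepsilon)n}.$$

Call $t\in r\mathbb Z\cap[0,Z]$ *marked* if the event on the left holds for $X_{t,r}$. There are at least $e^n$ grid points, and $1-\theta=Hq$. Therefore
$$E\#\{\text{marked points}\}\ge e^{(H+\alpha)qn-\varepsilon n}\ge\Lambda^{-1}(Z^H/c)^q. \tag{19}$$
Let $Q_t=\{X_{t,r}^+\le-\delta\text{ on }[0,n]\}$. At a marked point,
$$r^HP(Q_t\mid\mathcal F_t)\ge c\,e^{-\varepsilon n}\ge c/\Lambda. \tag{20}$$

**Step 2: the lag near marked points.** Work on $\Omega$. If $t$ is marked, (16) gives
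$$Y(y)\le Y(t)-\tfrac12\delta r^H\qquad(0\le y\le t-r).$$
If $Q_t$ occurs, the same bound holds for $t+r\le y\le Z$. This has three consequences:

- The lag increases by at least $\delta r^H/2$ from one marked point to the next.
- The event $Q_t$ occurs for at most one marked $t$.
- For that $t$, (15) gives $M\le Y(t)+Kr^H$.

**Step 3: every player pays for the marked points.** Take any informed player. Call a marked point $t$ *tight* if $b(t)\le2Kr^H$, and *slack* otherwise. Both events are in $\mathcal F_t$.

During playback $D$ is constant, so on $\Omega$ each playback period contains at most $4K/\delta+1$ tight points. During a pause, $b$ grows by $r>2Kr^H$ between grid points, so each pause contains at most one. There are $N+1$ periods of each kind. For large $Z$, it follows that
$$c\,E\#\{\text{tight points}\}\le\Lambda c\,(EN+1)+o(1).$$
If $t$ is slack and $Q_t\cap\Omega$ occurs, then $\Delta\ge D(t)-M\ge r^H$. These events are disjoint for different $t$. By (20),
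$$c\,E\#\{\text{slack points}\}\le\Lambda\sum_tr^HP(t\text{ is slack},\ Q_t)\le\Lambda\,E\Delta+o(1).$$
The error terms come from $\Omega^c$ and do not depend on the player. Adding the two bounds and using (19) gives
$$R^\circ+c\ge\Lambda^{-2}\,c\,(Z^H/c)^q-o(1). \tag{21}$$

When $2\varepsilon<(H-a)q$, the term $c$ is of smaller order than the right side. Since $R^\circ\le R^*$ and $\varepsilon$ is arbitrarily small, (18) and (21) prove the formula for both regrets. The ratio follows from Proposition 4. ∎

### D. Proofs of Propositions 3 and 4

**Proof of Proposition 3.** The Poisson equation of the chain gives a function $v$ such that $Y(z)+v(I(z))$ is a martingale. Its predictable quadratic variation grows at a bounded rate. The stationary mean of this rate is positive, because $d$, and hence $v$, is nonconstant. Doob's inequality and the martingale central limit theorem give $EM\asymp\sqrt Z$. The upper bounds now follow from (10).

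For the lower bound, put $x=(c\sqrt Z)^{1/2}$. Then $x\to\infty$, $c=o(x)$ and $x=o(\sqrt Z)$. Let $t_j$ be the first position at which $Y=jx$, and mark $j\ge0$ if $t_j\le Z$. The expected number of marks is at least $EM/x\ge k\sqrt Z/x$.

Fix a large constant $C_0$. By optional stopping, after $t_j$ the lag falls by $C_0\sqrt Z$ before it rises by $x$ with probability at least $(x-2\|v\|_\infty)/(x+C_0\sqrt Z)$. By Doob's inequality, with probability at least $1/2$ it does not recover this fall within a further $Z$ units. So the event $Q_j=\{M<(j+1)x\}$ satisfies, at a marked $j$,
$$x\,P(Q_j\mid\mathcal F_{t_j})\ge kx^2/\sqrt Z=kc.$$
The event $Q_j$ occurs for only one marked $j$.

Given an informed player, call a mark tight if $b(t_j)\le2x$, and slack otherwise. A playback period contains at most three tight marks. A pause contains at most $1+2d_+$, because $t_{j+1}-t_j\ge x/d_+$. A slack mark together with $Q_j$ forces $\Delta\ge x$. As in the derivation of (21),
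$$R^\circ+c\ge kc\sqrt Z/x=kx.$$
Since $c=o(x)$, the result follows. ∎

**Proof of Proposition 4.** We use $\Lambda$, $K$, $\delta$ and the event $\Omega$ of (15) and (16), with $\varepsilon$ small. These bounds show that $Z^{-H}Y(Z\,\cdot)$ converges in law to $B$ in $C[0,1]$. Both $\max_{[0,1]}B$ and $\max_{[0,1]}B-B(1)$ are almost surely positive. In particular, $kZ^H\le EM\le KZ^H+o(1)$, and (10) gives the upper bound.

Put $x_*=(cZ^H)^{1/2}$. We consider three ranges of the threshold $x$.

*Small thresholds.* Suppose that $x\le x_*$. Since $M\le D(Z)\le(N+1)d_+x$ and $c=o(x_*)$, we get $c\,EN\ge kx_*$.

*Large thresholds.* Suppose that $x\ge2KZ^H/d_-$. The start-up delay is then at least $2KZ^H$. On $\Omega$, this gives $\Delta\ge KZ^H\ge x_*$.

*Intermediate thresholds.* All estimates below are uniform in $x$ between these two ranges. If the last pause ends at $Z$, then (2) shows that $M$ is attained in $[Z-x,Z]$. On $\Omega$ this forces $M-Y(Z)\le Kx^H=o(Z^H)$, an event of probability $o(1)$. Hence $P(\rho_N<Z)\to1$.

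Define $r$ by $Kr^H=x_*/2$, so that $r\ge\Lambda$. For $j\le Z$ and $y\in\mathbb R$, put
$$E_j(y)=\big\{\rho_j<Z,\ \ B(\rho_j+s)-B(\rho_j)\le x+ys^H\text{ for all }r\le s\le Z-\rho_j\big\}.$$
When $\rho_j<Z$, we have $D(\rho_j)=Y(\rho_j)+x$. So on $\Omega$, the event $\{N=j,\ \rho_j<Z\}$ implies $E_j(\delta)$.

Conversely, on $\Omega\cap E_j(-2\delta)$, the bounds (15) and (16) give $Y(z)\le D(\rho_j)-\delta r^H$ for all $z\in[\rho_j,Z]$. In particular $N=j$. For $z\le\rho_j$, we have
$$D(\rho_j)-Y(z)=D(\rho_j)-D(z)+b(z)\ge d_-x,$$
because during pause $j$ the process $D$ grows at rate at least $d_-$ and $b$ grows at rate 1. Thus the events $\Omega\cap E_j(-2\delta)$ are disjoint, and $\Delta\ge\delta r^H$ on each of them.

Given $\mathcal F_{\rho_j}$, the events $E_j(\delta)$ and $E_j(-2\delta)$ are barrier events for $U_{\rho_j,r}$. The barriers differ by $3\delta$ on an interval of length at most $\log Z$. By Lemma 1 and (6), the $L$-values of the two conditional probabilities differ by at most $C\delta\sqrt{\log Z}$. If the larger probability is at least $Z^{-2}$, their logarithms therefore differ by $O(\delta\log Z)=o(1)$. In all cases,
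$$P(E_j(-2\delta))\ge\tfrac12P(E_j(\delta))-Z^{-2}.$$
Summing over $j$ gives $P(\Delta\ge\delta r^H)\ge\frac12-o(1)$. Hence $E\Delta\ge\delta x_*/(5K)$ for large $Z$. Letting $\varepsilon\to0$ completes the proof. ∎
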